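# Sharp Worst-Case Error and Settling Time of Proportional-Integral Distributed Optimization with Link Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the proportional-integral optimization law of Droge and Egerstedt, every communication link has an integrator that is frozen while the link is down. This paper determines the worst case of that law for $N$ agents with smooth, strongly convex costs, fixed gains, and connected undirected graphs that switch with a dwell time. For agents started at the optimum with zero integrators, the largest possible error is $N^{N^2/4}e^{O(N^2)}$ times the norm of the local gradients at the optimum. The lower bound holds for every choice of such costs and recurs forever. It needs only agents that move on a line, arbitrarily slowly, changing one link at a time. The published convergence theorem is therefore false: convergence holds exactly when the recurring graphs share a Lagrange multiplier. Even then, over cyclic schedules of at most $N^2$ graphs, the worst-case time to settle to a small fixed relative accuracy is $N^{N^2/2}e^{O(N^2)}$.**

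## I. Introduction

Agents that minimize a sum of private costs must cancel their local gradients, which generally do not vanish at the collective optimum. Proportional-integral (PI) methods do this by integrating the disagreement between neighbors, e.g. [1], [2], [3]. When the agents move, links come and go, and the designer must decide what becomes of the integral accumulated on a lost link. Droge and Egerstedt [1] proposed to freeze it and resume when the link returns. Their Theorem 2 asserts convergence under switching among connected graphs. This paper determines what can actually be guaranteed for that design.

Earlier work falls into two groups. The first concerns optimization over networks. Laws with one integrator per agent converge on switching graphs under gain conditions [4], [5], and passivity conditions are available for laws with one integrator per link [6]. Dual methods for changing graphs have been analyzed under the hypothesis of a common dual minimizer [7]. General lower bounds for slowly changing networks are polynomial in the condition number of the network [8].

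The second group concerns products of projections, to which the law of [1] reduces under slow switching. Aharoni, Duchet and Wajnryb [9] and Meshulam [10] proved that successive projections onto finitely many affine subspaces stay bounded, with a bound that depends on the subspaces; see [11] for extensions. Our upper bound is a quantitative, continuous-time relative of these results, and its induction over subspaces is in their spirit. We know of no earlier superpolynomial lower bound for the law of [1].

We contribute two constructions, each with a matching upper bound for smooth, strongly convex costs under a dwell time. The first makes a typical link amplify the value stored on the preceding link by a factor of order $\sqrt N$, which gives an error of $N^{N^2/4}e^{O(N^2)}$. It resembles the cascades used in switched-capacitor converters [12]. The second embeds the ill-conditioned matrices of Alon and Vu [13] in a schedule on which the law converges, but only after a time $N^{N^2/2}e^{O(N^2)}$. Here $e^{O(N^2)}$ denotes a factor between $c^{N^2}$ and $C^{N^2}$ for positive constants $c$ and $C$.

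Section II sets up the model. Section III proves the upper bounds and the exact condition for convergence, and Section IV gives the two constructions. Section V realizes the first with moving agents, and Section VI concludes.

## II. Background

This section states the optimization problem, the network model and the dynamics, and records the energy inequality used throughout.

### A. Problem Formulation

There are $N\ge2$ agents, and agent $i$ knows a cost $f_i:\mathbb R^n\to\mathbb R$.

**Assumption 1.** *Each $f_i$ is twice continuously differentiable, with $\alpha I\preceq\nabla^2f_i\preceq\beta I$ for given $0<\alpha\le\beta$.*

Let $x^*$ minimize $\sum_if_i$. The agents' estimates are the rows of $z\in\mathbb R^{N\times n}$, and their local gradients are the rows of $\nabla f(z)$. Every row of $z^*$ is $x^*$. States are measured in the Frobenius norm. Put
$$\tilde z=z-z^*,\qquad g=\|\nabla f(z^*)\|.$$

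### B. Network Model

There are $m=N(N-1)/2$ possible links. Let $\chi_i$ be the $i$th unit vector. As in [1], the incidence matrix $D_G\in\mathbb R^{N\times m}$ has a column for every possible link. The column of $\{i,j\}$, $i<j$, is $\chi_i-\chi_j$ if the link is active in $G$, and zero otherwise. For connected $G$, the nonzero eigenvalues of $L_G=D_GD_G^T$ lie in $[N^{-2},N]$.

**Assumption 2.** *The graph $G(t)$ is undirected, connected, piecewise constant and right-continuous. Each phase, meaning each maximal interval on which it is constant, lasts at least $\tau>0$.*

Assumptions 1 and 2 imply Assumptions 1–4 of [1].

### C. PI Dynamics with Link Memory

For gains $k_G,k_P,k>0$ and $D=D_{G(t)}$, the law in [1, eq. (4)] is
$$\dot z=-k_G\nabla f(z)-k_PDD^Tz-kD\mu,\qquad \dot\mu=kD^Tz. \tag{1}$$
We always take $\mu(0)=0$. The row $\mu_e$ of $\mu\in\mathbb R^{m\times n}$ is called the *value* of link $e$. It is frozen while $e$ is inactive. Define
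$$d=-\frac{k_G}{k}\nabla f(z^*),\qquad r=D\mu-d,\qquad A_G=\{\mu:D_G\mu=d\}.$$
The rows of $d$ sum to zero, so $A_G$ is nonempty for connected $G$. It is the set of equilibrium multipliers for $G$. Let $\Pi_G$ be the orthogonal projection onto it. The error obeys
$$\dot{\tilde z}=-k_G\big(\nabla f(z)-\nabla f(z^*)\big)-k_PDD^T\tilde z-kr. \tag{2}$$

From now on, $c$ and $C$ denote positive constants that depend only on the gains, $\alpha$, $\beta$ and $\tau$. They may change from line to line. Let
$$Q=\|\tilde z\|^2+\|D^T\tilde z\|^2,\qquad V_\eta=\|\tilde z\|^2+\|\mu-\eta\|^2,\qquad \kappa=\min(k_G\alpha,k_P).$$
For any fixed $\eta$, differentiation gives
$$\dot V_\eta\le-2\kappa Q+2k\langle\tilde z,d-D\eta\rangle. \tag{3}$$
Taking $\eta=0$, the energy $E=\|\tilde z\|^2+\|\mu\|^2$ satisfies
$$\dot E\le-\kappa Q+Cg^2. \tag{4}$$

The argument in [1] uses $V_\eta$ as a common Lyapunov function. That requires one $\eta$ lying in $A_G$ for all the graphs involved, and such an $\eta$ need not exist.

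## III. Guarantees for Switching Topologies

We first estimate what happens within one phase, and then combine the phases.

### A. Static Topologies

**Lemma 1.** *If the graph is constant on an interval $I$ of length $\tau$, then $\|\tilde z\|^2+\|r\|^2\le CN\,Q_I$ throughout $I$, where $Q_I=\int_IQ$.*

*Proof:* Translate to $I$ a fixed smooth function $\psi\ge0$ that has integral one and vanishes at both endpoints. Multiplying (2) by $\psi$ and integrating by parts gives $\|\int_I\psi r\|\le C\sqrt{NQ_I}$. Since $\|\dot r\|=k\|DD^T\tilde z\|\le k\sqrt{NQ}$, it follows that $\|r\|\le C\sqrt{NQ_I}$ on $I$.

Some point of $I$ has $\|\tilde z\|^2\le Q_I/\tau$, and (2) gives $\|\dot{\tilde z}\|\le C(\sqrt{NQ}+\|r\|)$. Integrating from that point bounds $\tilde z$. ■

**Lemma 2.** *Suppose a connected graph $G$ is held on $[s,s+h)$ with $h\ge\tau$, and let $\eta=\Pi_G\mu(s)$. Then $V_\eta(s+h)\le\exp(-ch/N^3)V_\eta(s)$.*

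*Proof:* The columns of $\mu-\eta$ stay in the row space of $D_G$, so $\|\mu-\eta\|\le N\|r\|$. By Lemma 1, $V_\eta\le CN^3Q_I$ at the start of any subinterval $I$ of length $\tau$. By (3), $V_\eta$ is nonincreasing and drops by at least $2\kappa Q_I$ over $I$. Iterating gives the claim. ■

### B. Dynamic Topologies

**Theorem 1.** *Under Assumptions 1 and 2, for all $t\ge0$,*
$$\|\tilde z(t)\|^2+\|\mu(t)\|^2\le\|\tilde z(0)\|^2+(CN)^{N^2/2}g^2.$$

*Proof:* Fix $T$, and let $t$ maximize $E$ on $[0,T]$. If the current phase began less than $\tau$ before $t$, move $t$ back to its beginning. By (4),
$$E(s)\le E(t)+Cg^2\qquad(0\le s\le T). \tag{5}$$
If $t=0$ we are done. Otherwise $[0,t]$ consists of phases of length at least $\tau$, the last of which ends or is cut off at $t$.

Scan these phases backward from $t$. In each, scan the rows of the incidence matrix, keeping a row whenever it is outside the span of those already kept. This produces $w_1,\dots,w_\ell\in\{0,\pm1\}^m$ with $\ell\le m$.

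Let $P_j$ project onto the span of $w_1,\dots,w_j$, with $P_0=0$. Put $\hat w_j=w_j-P_{j-1}w_j$ and $h_j=\|\hat w_j\|$. The Gram determinant of the kept rows is a positive integer, so
$$h_j\le\|w_j\|\le\sqrt N,\qquad \prod_jh_j^2\ge1. \tag{6}$$

Define $\rho_j^2=g^2+\|\tilde z(t)\|^2+\|P_j\mu(t)\|^2$. By (4) and (5), $\int_{t-\tau}^tQ\le Cg^2$. Hence $\rho_0^2\le CNg^2$ by Lemma 1.

Let $s$ be the end of the phase that supplied $w_j$. All rows used between $s$ and $t$ lie in the range of $P_{j-1}$, so $(I-P_{j-1})\mu$ is constant on $[s,t]$. Therefore
$$E(t)-E(s)=\rho_{j-1}^2-g^2-\|\tilde z(s)\|^2-\|P_{j-1}\mu(s)\|^2.$$
Together with (5), this identity gives both
$$\|P_{j-1}\mu(s)\|^2\le C\rho_{j-1}^2\qquad\text{and}\qquad E(s-\tau)-E(s)\le C\rho_{j-1}^2.$$
The second bound, (4) and Lemma 1 give $\|r(s^-)\|\le C\sqrt N\rho_{j-1}$. Consequently
$$\|\hat w_j^T\mu(t)\|=\|\hat w_j^T\mu(s)\|\le\|r(s^-)\|+\|d\|+\|w_j\|\,\|P_{j-1}\mu(s)\|\le C\sqrt N\rho_{j-1}.$$
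Using $h_j^2\le N$, we obtain
$$\rho_j^2=\rho_{j-1}^2+\frac{\|\hat w_j^T\mu(t)\|^2}{h_j^2}\le\frac{CN}{h_j^2}\rho_{j-1}^2.$$

Since $\mu(0)=0$, we have $P_\ell\mu(t)=\mu(t)$. Multiplying the last inequalities and using (6) yields $E(t)\le(CN)^{m+1}g^2$. The theorem follows from (5) and $m+1\le N^2/2$. ■

Boundedness leads to the exact condition for convergence. Call a graph *recurring* if it is active at arbitrarily large times.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) $z(t)\to z^*$ if and only if the sets $A_G$ of the recurring graphs have a common point.*

*(b) Suppose that $K$ graphs whose sets $A_G$ have a common point are visited cyclically, each for time $\tau$, and that $z(0)=z^*$. For $0<\varepsilon\le1$, we have $\|\tilde z(t)\|\le\varepsilon g$ whenever $t\ge K^2(CN)^{N^2/2}\log(2/\varepsilon)$.*

*Proof:* (a) Eventually only recurring graphs occur. If $\eta$ is a common point, (3) gives $\int_0^\infty Q<\infty$, and Lemma 1 gives $\tilde z\to0$.

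Conversely, let $\tilde z\to0$. Then $r\to0$ by Lemma 1, and $\mu$ has a cluster point $\eta$ by Theorem 1. There are finitely many graphs, so some $\epsilon>0$ has the following property: $\|D_G\mu-d\|>\epsilon$ whenever $\eta\notin A_G$ and $\|\mu-\eta\|\le\epsilon$.

Choose a time at which $V_\eta<\epsilon^2$ and after which $\|r\|\le\epsilon$. As long as $V_\eta<\epsilon^2$, the active graph satisfies $\eta\in A_G$, so $V_\eta$ cannot increase. Thus $\eta\in A_{G(t)}$ at all later times.

(b) Let $\eta$ be the common point of least norm. The columns of $\eta$ and of $\mu(t)$ lie in the span of the rows of the $K$ incidence matrices. Choose a basis of that span among those rows, and stack it into a matrix $W$ with $\ell\le m$ rows. Since $\det WW^T\ge1$ and $\operatorname{tr}WW^T\le\ell N$, the arithmetic-geometric mean inequality gives
$$\lambda_{\min}(WW^T)\ge\frac1{3N^{m-1}}.$$
In particular, $V_\eta(0)\le CN^{m+1}g^2$.

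During one period $I$, the multiplier moves by at most $k\sqrt{K\tau Q_I}$. By Lemma 1, each row of $W(\mu-\eta)$ at the start of $I$ therefore has norm at most $C\sqrt{NKQ_I}$. At that time $V_\eta\le CKN^{m+2}Q_I$. By (3), each period multiplies $V_\eta$ by at most $1-c/(KN^{m+2})$, which proves the claim. ■

Suppose consecutive graphs differ in a single link. A common multiplier must then vanish on every link that switches infinitely often. So (1) converges exactly when the gradients $\nabla f_i(x^*)$ sum to zero on each component of the graph of eventually permanent links. In other words, each such component must have the correct minimizer on its own.

## IV. Matching Lower Bounds

This section shows that the exponents in Theorems 1 and 2(b) are exact.

### A. Changing One Link at a Time

By Lemma 2, a long phase on $G$ nearly applies $\Pi_G$ to $\mu$. We first work with exact projections, and return to (1) in the next subsection.

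Let $\mu\in A_G$, and let $G'$ differ from $G$ in the link $e=\{i,j\}$, $i<j$, with both graphs connected. Let $F=D_{G'}^T\pi$, where $L_{G'}\pi=\chi_i-\chi_j$. This is the unit electrical flow from $i$ to $j$ in $G'$. Then
$$\Pi_{G'}\mu=\begin{cases}\mu-F\mu_e&\text{if $e$ is added,}\\ \mu+F\mu_e&\text{if $e$ is removed.}\end{cases} \tag{7}$$
Indeed, the correction restores the constraint and lies in the row space of $D_{G'}$. In particular, adding a link of value zero changes nothing.

For $3\le v\le N$, let $B_v$ consist of the complete graph on $\{1,\dots,v-1\}$ and the path $v-1,v,\dots,N$. Thus $B_3$ is the path through all agents.

*Group $v$* consists of the links $e_{v,a}=\{v-a,v\}$ for $1\le a<v$. Write $u_a$ for the value of $e_{v,a}$ when $a\ge2$, and $u_1$ for the value of $e_{v,1}$ minus $\sum_{i<v}d_i$. Put $\theta=1-1/v$.

**Lemma 3.** *Let $G$ be $B_v$ plus some links of group $v$, let $\mu\in A_G$, and let $a\ge2$. The active $u_b$ sum to zero, and projection acts on them as follows.*

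*(i) Adding $e_{v,a}$, so that $j$ links of the group are active, replaces $u_a$ by $\theta u_a$ and then subtracts $1/j$ of this new value from all $j$ active values.*

*(ii) Removing $e_{v,a}$ freezes $u_a$ and adds the same amount to every remaining active value.*

*(iii) If $G=B_v$, adding and then removing $e_{v,a}$ multiplies $u_a$ by $\theta/2$ and changes no other row of $\mu$.*

*Proof:* The zero sum follows by adding rows $1,\dots,v-1$ of $D_G\mu=d$.

For (i), set $\pi_i=0$ for $i\ge v$. For $i<v$, set $\pi_i=\theta/j$ if $i$ is linked to $v$ in the new graph, and $\pi_i=1/j$ otherwise. Then add $1/v$ to $\pi_{v-a}$. These potentials sum to $(v-1)/j$, and substitution gives $L_{G'}\pi=\chi_{v-a}-\chi_v$. Now apply (7).

For (ii), symmetry makes $F$ equal on all remaining links of the group.

For (iii), the factor comes from (i) with $j=2$. The change on the links of $B_v$ lies in the row space of $D_{B_v}$, so the second projection undoes it. ■

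By (iii), repeated switching approximates the operation of setting $u_a$ to zero while the graph is $B_v$. We call this operation *clearing*.

A *program* is a finite sequence of moves through connected graphs that starts and ends at $B_3$. Each move is either a clearing or a change of one link followed by projection.

Order the links $e_{v,a}$ with $a\ge2$ lexicographically. A program *charges $e$ with gain $\Gamma\in\mathbb R$* if:

- it never activates or clears a link later than $e$, and
- from every $\mu\in A_{B_3}$, it ends with $\mu_e=\Gamma d_1$.

To *go to* $B_v$ from $B_3$ means to add the missing links in this order, and to *return* means to remove them in reverse order. Neither affects a link $e_{v',a}$ with $v'\ge v$ and $a\ge2$.

**Lemma 4.** *For $N\ge4$, some program of at most $(CN)^{N^2/2}$ moves charges $\{1,N\}$ with a gain of modulus at least $(cN)^{N^2/4}$. The program depends only on $N$, and the constants are absolute.*

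*Proof:* We charge the links in order, beginning with $e_{4,2}$.

*First link.* Clear and add $\{1,3\}$, then clear and add $\{2,4\}$. At this point $\mu_{\{1,2\}}=d_1$. Remove $\{1,2\}$ and add it back. The two unit flows in (7) send $1/3$ and $1/8$, respectively, from agent 4 to agent 2. Removing $\{2,4\}$ and returning therefore charges $e_{4,2}$ with gain $-1/3+1/8=-5/24$.

In the remaining cases, call the link $e_{v,a}$ to be charged the *target*, and its predecessor the *source*. By induction, the source has a program that leaves on it the value $\Phi=\Gamma d_1$ without touching the target.

*Case $a=2$, $v\ge5$.* The source is $\{1,v-1\}$. Go to $B_v$, clear the target, and return. Run the source program, and add in order all missing links of $B_v$ except the source. Add the target, and then the source.

Let $I$ be the part of the unit flow from $1$ to $v-1$ that follows $v-2\to v\to v-1$. The potential difference between $v-2$ and $v-1$ is $2I$ along that path and $(1-2I)/(v-1)$ in the complete graph. Hence $I=1/(2v)$. Remove the target and return. Its value is $-\Phi/(2v)$.

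*Case $a=3$.* Run the source program and go to $B_v$. Clear and add the target, add the source, remove the target, remove the source, and return. By Lemma 3, the target has value $-\theta\Phi/3$.

*Case $a\ge4$.* Let $p=\lfloor\sqrt{(a-2)/2}\rfloor$, so that $p\ge\sqrt a/4$. In group $v$, call links $1,\dots,p^2$ *shunts* and links $p^2+1,\dots,2p^2$ *carriers*. None is the source or the target. Since $p^2<v/2$,
$$\theta^i\Big(\frac s{s+1}\Big)^{i-1}\ge\frac16\qquad(1\le i\le s\le p^2). \tag{8}$$
Go to $B_v$, clear the target, and return. Then perform $p^2$ rounds, each consisting of three steps.

1. *Prepare.* Run the source program and go to $B_v$. Clear links $2,\dots,2p^2$ of the group, and add shunts $2,\dots,p$. All $p$ active values are zero.

2. *Spread.* Repeat the following $p$ times: add $p$ unused carriers, add the source, remove those carriers one at a time, and remove the source.

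   Suppose the source enters one repetition with value $\phi$. While it is active, the other active values are equal, and its value minus theirs is $\theta\phi$, by Lemma 3. When $j$ others are active, the zero sum forces each to equal $-\theta\phi/(j+1)$. The carriers freeze at $j=2p,\dots,p+1$, and the source freezes at $\theta\phi\,p/(p+1)$. The $p$ remaining values are then equal and sum to zero, so they vanish again.

   By (8) with $s=p$, each of the $p^2$ carriers ends with a value $-b\Phi$, where $b\ge1/(18p)$.

3. *Collect.* Add the remaining shunts, then the target, then all carriers one at a time. Remove the target first, then links $2,\dots,2p^2$ of the group, and return.

   Adding the target multiplies its value by $\lambda=\theta p^2/(p^2+1)$. Each carrier then adds $\theta b\Phi/j$ to it, with $j\le3p^2$.

Thus every round applies the same map $u_a\mapsto\lambda u_a+\gamma\Phi$, with $\gamma\ge\theta/(54p)$. By (8) with $s=p^2$, the final value is $\Phi$ times
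$$\gamma\sum_{i=0}^{p^2-1}\lambda^i\ge\frac{p}{324}\ge\frac{\sqrt a}{1296}.$$

Multiplying the gains up to the last link $e_{N,N-1}=\{1,N\}$ gives
$$\log|\Gamma|\ge\frac12\sum_{v=5}^N\sum_{a=4}^{v-1}\log a-CN^2\ge\frac{N^2}4\log N-CN^2.$$
If the source program has $\Lambda$ moves, the target program has at most $N(\Lambda+CN^2)$. There are fewer than $m$ stages, which gives the stated length. ■

### B. The Worst-Case Error

**Theorem 3.** *For each $N\ge4$ there is a cyclic sequence of at most $(CN)^{N^2/2}$ connected graphs, with consecutive graphs differing in one link, that has the following property. Take any costs satisfying Assumption 1, numbered so that $\|\nabla f_1(x^*)\|$ is largest, and let $z(0)=z^*$. If every phase lasts at least $CN^5\log N$, then during every pass through the sequence,*
$$\max_t\|z(t)-z^*\|\ge(cN)^{N^2/4}g.$$
*The constants depend only on the gains, $\alpha$ and $\beta$.*

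*Proof:* We apply Section III with $\tau=1$. Take the program of Lemma 4, with $\Lambda$ moves and gain $\Gamma$, and replace each clearing by $\ell$ additions and removals of the link concerned. A pass begins with a phase on $B_3$ and runs this program. It then goes to $B_N$, adds and removes $e=\{1,N\}$, and returns.

By Theorem 1, a number $R=(CN)^{N^2/4}g$ bounds $\|\tilde z\|$ and $\|\mu\|$ for all time. We may also assume $\|\Pi_G0\|\le N\|d\|\le R$. By Lemma 2, a phase of length at least $h$ applies $\Pi_G$ with error at most
$$\zeta=3R\exp(-ch/N^3).$$
By Lemma 3(iii), each replaced clearing has error at most $(2\ell+1)\zeta+2^{1-\ell}R$. Here the exact move is understood as projection onto $A_{B_v}$ followed by setting one row to zero.

All exact moves are nonexpansive, and the program starts within $\zeta$ of $A_{B_3}$. So at its end, in every pass,
$$\|\mu_e-\Gamma d_1\|\le(\Lambda+1)\big((2\ell+1)\zeta+2^{1-\ell}R\big).$$
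Since $\|d_1\|\ge cg/\sqrt N$, taking $\ell=\lceil CN^2\log N\rceil$ and $h\ge CN^5\log N$ makes the right side at most $|\Gamma|\|d_1\|/2$.

When $e$ is next added, $r$ jumps by $(\chi_1-\chi_N)\mu_e$. Hence $\|r\|\ge\|\mu_e\|/2$ on at least one side of that switch. Lemma 1 and $Q\le(N+1)\|\tilde z\|^2$ give $\|\tilde z\|\ge c\|\mu_e\|/N$ within one time unit of the switch. The polynomial factors are absorbed by decreasing $c$. ■

By (4), a trajectory started at the optimum always satisfies $\|\tilde z(t)\|\le Cg\sqrt t$. With the shortest permitted phases, a pass takes a time $T\le(CN)^{N^2/2}$ and produces an error of at least $gT^{1/2-o(1)}$ as $N\to\infty$. Thus the exponent of this size-independent bound is also exact.

The constants in Lemma 4 have not been optimized. Theorem 3 rules out convergence for every $N\ge4$ when $g>0$, but the error it certifies is large only for very large $N$.

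### C. The Worst-Case Settling Time

One might hope that the law performs well whenever it converges. The next construction, which changes many links at once, shows otherwise.

We use the following result of Alon and Vu [13]. There is an absolute constant $c_0>0$ such that, for every $s\ge1$, some invertible $s\times s$ matrix with entries in $\{0,1\}$ has an inverse with an entry of modulus at least $(c_0s)^{s/2}$.

**Theorem 4.** *For each $N\ge16$ there are $K\le N^2$ connected graphs with the following property. Let them be visited cyclically, each for time $\tau$. Take scalar costs satisfying Assumption 1 with $f_i'(x^*)\ne0$ exactly for $i\in\{1,5\}$, and let $z(0)=z^*$. Then $z(t)\to z^*$, but every period that starts before time $(cN)^{N^2/2}$ contains a time at which $\|z-z^*\|\ge cg$.*

*Proof:* Put $J=\lfloor\sqrt N\rfloor-1$ and $U=J^2+1$. Agents $6,\dots,U$ are *terminals*. Terminal $u$ has *level* $j=j(u)$ if $j^2+2\le u\le(j+1)^2+1$. A *class* consists of the terminals of one level and one parity.

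Give each class its own *ground*, an agent strictly between $U$ and $N$. There is room for these $2(J-2)$ agents. Call the links $\{i,N\}$ *spokes*. Let $w(u)=1$ for even $u$ and $w(u)=2$ for odd $u$.

For level $j$, choose an invertible $0/1$ matrix $A$ of order $j^2-1$ that maximizes the largest modulus of an entry of $A^{-1}$. Permute its rows and columns so that this entry is $M_j=(A^{-1})_{11}$. Then $|M_j|\ge1$, and the Alon–Vu bound applies.

For the class of a terminal $u$ of level $j$, form a $0/1$ matrix $H$ with $j^2$ columns. Column $w(u)$ is $\chi_1$, column $w(u+1)$ is the first column of $A$, and the rest are the other columns of $A$. The first row $y^T$ of $A^{-1}$ satisfies
$$y^TH=M_j\chi_{w(u)}^T+\chi_{w(u+1)}^T,\qquad\|y\|_1\le u|M_j|. \tag{9}$$
Since $A$ is invertible, $H$ has a kernel vector $\omega$ with $\omega_{w(u)}=1$. By (9), $\omega_{w(u+1)}=-M_j$.

*The graphs.* Each graph consists of a pattern together with the spokes of all unmarked agents. There are three kinds.

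1. For each class and each row of its matrix $H$, link every agent in the support of that row to every terminal of the class and to its ground. Mark the terminals of the class.
2. For $6\le u<U$, take the triangle on $w(u+1),u,u+1$. Mark $u$ and $u+1$.
3. Take the path $1,6,5$. Mark $1$ and $5$.

Every marked agent has an unmarked neighbor, so all these graphs are connected. There are at most $J^3+J^2\le N^2$ of them.

*A common multiplier.* Here $d=d_1(\chi_1-\chi_5)$. Set $\gamma_6=d_1$ and $\gamma_{u+1}=M_{j(u)}\gamma_u$. For a class of level $j$ with kernel vector $\omega$ and ground $o$, define
$$\eta_{\{i,u\}}=\gamma_u\omega_i,\qquad\eta_{\{i,o\}}=-\omega_i\sum_u\gamma_u\qquad(i\le j^2),$$
where $u$ ranges over the class. Also set
$$\eta_{\{u,u+1\}}=-\gamma_{u+1}\quad(5\le u<U),\qquad\eta_{\{i,N\}}=d_i\quad(i<N),$$
and set all other values to zero. No link is assigned twice, because $j^2\le u-2$.

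On each pattern of the first two kinds, $\eta$ has zero net flow at every agent, and the spokes of agents 1 and 5 supply $d$. In the third kind, the path supplies $d$. Thus $\eta$ lies in every $A_G$, and Theorem 2(a) gives convergence.

*The lower bound.* Suppose $\|\tilde z\|\le\epsilon$ throughout a period starting at $t_0$. Consider a phase in which terminal $u$ is marked. It has at most $u$ active links. Integrating row $u$ of (2) shows that the mean of $r_u$ over the phase has modulus at most $Cu\epsilon$.

Each of these links is active in at most $u$ phases per period, so its value stays within $Cu\epsilon$ of its value at $t_0$. Hence, in every graph $G$ that marks $u$,
$$|(D_G\mu(t_0))_u|\le Cu^2\epsilon. \tag{10}$$
Write $b_u=\mu_{\{w(u),u\}}(t_0)$. The same argument at agent 1 in the third kind of graph gives $|b_6-d_1|\le C\epsilon$.

For $u<U$, combine (10) for the first kind of graph using (9). Also add the two equations for the triangle. This gives
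$$|M_{j(u)}b_u+\mu_{\{w(u+1),u\}}(t_0)|\le C|M_{j(u)}|u^3\epsilon,$$
$$|\mu_{\{w(u+1),u\}}(t_0)+b_{u+1}|\le Cu^2\epsilon.$$
It follows that
$$\Big|\frac{b_{u+1}}{\gamma_{u+1}}-\frac{b_u}{\gamma_u}\Big|\le\frac{Cu^3\epsilon}{|\gamma_u|}.$$
We have $|M_j|\ge1$ at every level and $|M_j|\ge2$ beyond an absolute level. So these errors sum to at most $C\epsilon/|d_1|$, uniformly in $N$. For $\epsilon=cg$ with $c$ small, we obtain $|b_U|\ge|\gamma_U|/2$.

Finally, $j(u)^2-1=u-O(\sqrt u)$ and $U=N-O(\sqrt N)$. The Alon–Vu bound therefore gives
$$\log|\gamma_U/d_1|\ge\frac{N^2}4\log N-CN^2.$$
By (4), $b_U^2\le E(t_0)\le Cg^2t_0$. Hence $t_0\ge(cN)^{N^2/2}$. ■

## V. Example: Agents Moving on a Line

The example in [1] uses a $\delta$-disk graph, in which two agents communicate when their distance is at most $\delta$. The sequence in Theorem 3 arises in this model, even in one dimension.

**Proposition 1.** *That sequence, with any prescribed phase lengths, is the sequence of $\delta$-disk graphs of a continuous motion of $N$ agents on a line.*

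*Proof:* Scale so that $\delta=1$. For each graph we seek positions with $|q_j-q_i|<1$ for every link and $q_j-q_i>1$ for every unlinked pair $i<j$. Only three kinds of graph occur. In each, put $q_{v+i}=1.2+0.9i$ for $i\ge0$, and place the agents below $v$ as follows.

| Graph | At $-0.3$ | At $0$ | At $0.4$ | At $0.8$ |
|---|---|---|---|---|
| $B_v$ plus links of group $v$ | none | non-neighbors of $v$ | neighbors of $v$ | none |
| $B_v+e_{v,2}-\{1,v-1\}$, $v\ge5$ | $1$ | $2,\dots,v-3$ | $v-2$ | $v-1$ |
| $B_4+e_{4,2}-\{1,2\}$, $v=4$ | $1$ | none | $3$ | $2$ |

These positions satisfy the required inequalities, which are convex. Linear interpolation between the positions for consecutive graphs therefore preserves the status of every pair but one. That pair changes status exactly once, and the speed can be chosen to place the change at the prescribed time. ■

For a concrete case, take $N\ge16$, unit gains, $f_i(x)=\frac12(x-b_i)^2$ with $b=\chi_1-\chi_5$, and $z(0)=z^*=0$. Theorems 3 and 4 both apply.

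Compare the index-free law of [1], with one integrator per agent:
$$\dot z=-(z-b)-L_{G(t)}z-\nu,\qquad\dot\nu=L_{G(t)}z,\qquad\nu(0)=0.$$
For these costs and gains it decouples (compare [4, Remark 2]). We have $z-b+\nu=-b\exp(-t)$, so
$$\dot z=-L_{G(t)}z+b\exp(-t).$$
The entries of $z$ sum to zero, and hence $\|z(t)\|\le2\exp(-t/N^2)$ on every connected schedule.

The proof of Theorem 3 in [1] identifies the trajectories of the two laws by moving the Laplacian outside a time integral. That step requires a fixed graph. On the schedules above, the index-free law keeps its error at most 2 and reaches any fixed accuracy in time $O(N^2)$, whereas (1) has superexponential error or settling time.

## VI. Conclusion

For smooth, strongly convex costs, fixed gains and a dwell time, we have determined the cost of remembering inactive links in PI distributed optimization. Starting from the optimum, the worst error is $N^{N^2/4}e^{O(N^2)}g$, and neither slow motion nor single-link changes reduce its order. The law converges exactly when the recurring graphs share a multiplier. On cyclic schedules of at most $N^2$ graphs that do share one, the worst settling time at a small fixed relative accuracy is $N^{N^2/2}e^{O(N^2)}$. These limits belong to the law (1), and the example shows that one integrator per agent can avoid them.
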